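\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Finding a Hidden Edge by Random Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kupfer and Nisan proved that $\tilde\Theta(n)$ randomized non-adaptive independent set queries are necessary and sufficient for finding an edge in a hidden graph on $n$ vertices. We give a short proof of their theorem with no case analysis. The algorithm colors the vertices at random and queries each color class, both whole and with one vertex left out. The lower bound is a single union bound.

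Both bounds also improve: $\cO(n\log^2 n)$ queries give a polynomially small failure probability, and any constant success probability requires $\Omega(n)$ queries.
\end{abstract}

\section{Introduction}\label{sec:intro}

A graph on $n$ known vertices is hidden from us, and we wish to name one of its edges. We may submit a list of vertex sets, all at once, and for each set we are told whether it contains both endpoints of some edge. How long must the list be?

A deterministic algorithm needs $\binom n2$ sets \cite{katona}. The main theorem of Kupfer and Nisan \cite[Theorem~1]{KN} says that with randomization the answer is $n$, up to polylogarithmic factors. This paper gives a simpler proof of that theorem.

\subsection{Warmup}

The usual way to turn existence queries into a search algorithm is isolation \cite{VV,BCGL}. If there are $m$ solutions and each is kept with probability about $1/(2m)$, pairwise independently, then with constant probability exactly one is kept. A unique solution is easy to read off.

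Passing to a random set of vertices does not sample edges in this way. If each vertex is kept with probability $p$, an edge survives with probability $p^2$. But given that it survives, an adjacent edge survives with the much larger probability $p$. The analysis then depends on the degrees of the graph.

We use a random \emph{partition} of the vertices into $k$ parts instead. An edge falls inside a part with probability $1/k$, and these events are pairwise independent even for adjacent edges. So the degrees play no role. Furthermore, the sizes of the parts add up to $n$ whatever $k$ is, so we can afford to examine each part naively, with one query per vertex.

\subsection{Our Results}

We prove the theorem of Kupfer and Nisan in the following explicit form.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $c>0$ and $0<\delta\le1$.
\begin{itemize}
\item There is a randomized non-adaptive algorithm with at most $2n\lceil 2\log n\rceil\lceil 8c\ln n\rceil$ queries that, on every graph with $n$ vertices and at least one edge, finds an edge with probability at least $1-n^{-c}$. It never outputs a non-edge.
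\item Every randomized non-adaptive algorithm that finds an edge with probability at least $\delta$ on each such graph makes at least $\delta^2n/4-1$ queries. This holds even if the graph is promised to be a star.
\end{itemize}
\end{theorem}

The proof is self-contained. Table~\ref{table:results} compares its bounds with the original ones. The last column refers to a refinement of the algorithm, not needed for Theorem~\ref{thm:main}, which also shows that the complexity is $\Theta(n)$ for every fixed success probability in $(0,1)$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
 & \cite{KN} & Theorem~\ref{thm:main} & Appendix~\ref{app:tight}\\
\hline
Upper bound, failure probability $n^{-c}$ & $\cO(n\log^3 n)$ & $\cO(n\log^2 n)$ & $\cO(n\log n)$\\
Lower bound, constant success probability & $\Omega(n/\log^2 n)$ & $\Omega(n)$ & --\\
\end{tabular}
\caption{Query bounds for general graphs, with $c$ fixed}
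\label{table:results}
\end{table}

\subsection{Paper's Structure}

Section~\ref{sec:related} describes the original proof and the sources of our tools, and Section~\ref{sec:model} fixes the model. The entire proof of Theorem~\ref{thm:main} is in Section~\ref{sec:general}. Section~\ref{sec:discussion} raises two questions.

\section{Context and Related Work}\label{sec:related}

\subsection{The Original Proof}

The only earlier proof of the theorem that we know of is the one in \cite{KN}.

\begin{itemize}
\item {\bf Upper bound.} Kupfer and Nisan run three different sampling schemes in parallel. One handles graphs with more than $n/2$ edges, one handles sparser graphs with a vertex of degree at least $\sqrt n$, and one handles the rest. Each has its own analysis. The last two call a subroutine that identifies a unique edge with $\cO(\log n)$ queries, obtained by the probabilistic method. Our proof has one scheme and one estimate, and does not need this subroutine.

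\item {\bf Lower bound.} We keep their hard input, a random star, and their idea that the answers typically reveal only its center. They treat small and large queries separately, with a threshold at size $10\log^2 n$. Our change here is modest: one inequality covers all sizes, and it loses no logarithms.
\end{itemize}

\subsection{Techniques}

The individual ingredients of our algorithm are known. Our contribution is the observation that together they handle all graphs at once.

\begin{itemize}
\item {\bf Isolation.} Isolating a solution by pairwise independent sampling, with powers of two as guesses for the number of solutions, is due to Valiant and Vazirani \cite{VV}. Ben-David, Chor, Goldreich and Luby \cite{BCGL} used it for non-adaptive search. The calculation in Lemma~\ref{lem:isolate} is the standard one for this method.

\item {\bf Random colorings.} Pagh and Tsourakakis \cite{PT} sample the monochromatic edges of a random vertex coloring in order to count triangles. Beame et al.\ \cite{BHRRS} use random colorings to sparsify a hidden graph when estimating its number of edges.

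\item {\bf Reading off a unique edge.} The leave-one-out queries of Proposition~\ref{pro:single} are those of the procedure \textsc{FindEdgeParallel} of Balkanski, Hanguir and Wang \cite{BHW}, who apply them to random vertex sets in order to learn hypergraphs of low degree. The cheaper test in Appendix~\ref{app:tight} queries the complements of the sets of a superimposed code \cite{KS}; see \cite{ART} for this connection to group testing.
\end{itemize}

\section{Model and Preliminaries}\label{sec:model}

The hidden graph $G=(V,E)$ is simple and undirected, with $n\ge 2$ vertices and $m$ edges. Only $V$ is known. We regard edges as two-element subsets of $V$.

\begin{definition}
An \emph{independent set query} is a set $S\subseteq V$. It is \emph{positive} if $e\subseteq S$ for some $e\in E$, and \emph{negative} otherwise.
\end{definition}

A deterministic non-adaptive algorithm asks a fixed family $\F$ of queries. Its output, a pair of vertices or the message ``no edge found'', is a function of the answers. A randomized algorithm draws a deterministic one at random, independently of $G$, and its number of queries is the largest possible value of $|\F|$.

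A \emph{star} is a graph all of whose edges contain a common vertex, the \emph{center}; isolated vertices are allowed. A \emph{random $k$-coloring} gives each vertex an independent uniform color from $\set{1,\dots,k}$. Its \emph{classes} are the non-empty sets consisting of all vertices of one color. An edge is \emph{monochromatic} if it lies inside a class. We write $\log$ for $\log_2$.

\section{Finding an Edge in a Hidden Graph}\label{sec:general}

\subsection{Finding a Unique Edge}

To \emph{test} a set $C\subseteq V$, query $C$ and all the sets $C\setminus\set v$ for $v\in C$. The test \emph{reports} a pair $\set{u,v}$ of distinct vertices of $C$ if $C$ is positive while $C\setminus\set u$ and $C\setminus\set v$ are both negative.

\begin{proposition}\label{pro:single}
Every reported pair is an edge. If $C$ contains exactly one edge, that edge is reported.
\end{proposition}

\begin{proof}
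If $\set{u,v}$ is reported, then $C$ contains an edge, and this edge must contain both $u$ and $v$. If $C$ contains exactly one edge, then deleting either of its endpoints leaves a negative set.
\end{proof}

\subsection{Upper Bound for General Graphs}

Let $D=\set{2^i\mid i=1,\dots,\lceil 2\log n\rceil}$ and $t=\lceil 8c\ln n\rceil$. The algorithm is as follows.

\begin{quote}
For each $k\in D$, draw $t$ independent random $k$-colorings. Test every class of every coloring. Output any reported pair, or ``no edge found'' if there is none.
\end{quote}

\begin{lemma}\label{lem:isolate}
If $2m\le k\le 4m$, then with probability at least $1/8$ a random $k$-coloring has exactly one monochromatic edge.
\end{lemma}

\begin{proof}
An edge $e$ is monochromatic with probability $1/k$. Condition on this event. Any other edge $f$ has an endpoint outside $e$, whose color is still uniform and independent of all other colors. So $f$ is monochromatic with conditional probability $1/k$. By a union bound, $e$ is the only monochromatic edge with conditional probability at least $1-(m-1)/k$. Summing over $e$, the probability of exactly one monochromatic edge is at least
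\[
\frac mk\left(1-\frac{m-1}{k}\right)\ge\frac14\cdot\frac12 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:upper}
The algorithm makes at most $2n|D|t$ non-adaptive queries and never outputs a non-edge. If $m\ge1$, it outputs an edge with probability at least $1-n^{-c}$.
\end{lemma}

\begin{proof}
The queries depend only on the colorings. The classes of one coloring partition $V$, so testing them takes $\sum_C(|C|+1)\le 2n$ queries. By Proposition~\ref{pro:single}, only edges are reported, and an edge is reported whenever some coloring has exactly one monochromatic edge. If $m\geq 1$, then $2\le 2m\le n^2$, so some $k\in D$ satisfies $2m\le k\le4m$. By Lemma~\ref{lem:isolate}, the $t$ colorings with this $k$ all fail with probability at most $(7/8)^t\le e^{-t/8}\le n^{-c}$.
\end{proof}

\subsection{Lower Bound for General Graphs}

\begin{lemma}\label{lem:lower}
Suppose that a randomized non-adaptive algorithm with $q$ queries finds an edge with probability at least $\delta>0$ on every star that has an edge. Then $q\ge\delta^2n/4-1$.
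\end{lemma}

\begin{proof}
Let $p=\delta/2$. Draw a star $G$ by choosing its center $v$ uniformly and joining $v$ to each other vertex independently with probability $p$. Sets that avoid $v$ are negative. Call a set \emph{bad} if it contains $v$ and is negative nonetheless. For a fixed set $S$ of size $s$,
\begin{equation}\label{eq:bad}
\Pr(S\text{ is bad})=\frac sn(1-p)^{s-1}\le\frac1{pn},
\end{equation}
because $sp(1-p)^{s-1}$ is a probability, that of exactly one success in $s$ independent trials.

Fix the algorithm's random choices, and with them its queries $\F$. Let $e_v$ be its output when the positive answers are exactly those to the queries that contain $v$. This output is determined by $v$ alone, so it is an edge of $G$ with probability at most $p$. The actual output is $e_v$ unless some query is bad. By \eqref{eq:bad} and a union bound, the algorithm therefore outputs an edge with probability at most $p+q/(pn)$. The same bound holds after averaging over its random choices.

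On the other hand, $G$ has an edge unless $V$ is bad. So by the hypothesis and \eqref{eq:bad}, the algorithm outputs an edge with probability at least $\delta-1/(pn)$. Comparing the two bounds gives $q+1\ge pn(\delta-p)=\delta^2n/4$.
\end{proof}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} are the two parts of Theorem~\ref{thm:main}, whose proof is now complete.

\section{Discussion and Open Problems}\label{sec:discussion}

Once random subsets are replaced by random partitions, the only parameter of the hidden graph that matters is its number of edges, and the usual isolation argument applies unchanged. Kupfer and Nisan asked about closing the polylogarithmic gaps in their bounds. For general graphs and for stars, at constant success probability, Lemma~\ref{lem:lower} and Appendix~\ref{app:tight} do so. We leave two questions.

\begin{itemize}
\item For failure probability $n^{-c}$, our bounds are $\Omega(n)$ and $\cO(n\log n)$. What is the right order?
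\item Is there an equally short optimal argument for hypergraphs? Two hyperedges that share two or more vertices are no longer monochromatic independently, so Lemma~\ref{lem:isolate} does not carry over directly.
\end{itemize}

\appendix

\section{A Tighter Upper Bound}\label{app:tight}

This appendix is not part of the proof of Theorem~\ref{thm:main}. It shows that with a cheaper test, the same colorings match Lemma~\ref{lem:lower} up to a constant factor for any fixed success probability below $1$.

\begin{lemma}\label{lem:tight}
For every $0<\varepsilon\le1/2$ there is a randomized non-adaptive algorithm with $\cO(n\log(1/\varepsilon))$ queries that never outputs a non-edge and, if $m\ge1$, outputs an edge with probability at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
We first describe the new test of a set $C$ with $|C|\ge2$. Identify the vertices of $C$ with distinct strings of $b=\lceil\log|C|\rceil$ bits. Query $C$ and all the sets
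\[
C\setminus\set{x\in C\mid x_i=\alpha\text{ and }x_j=\beta},\qquad 1\le i,j\le b,\quad \alpha,\beta\in\set{0,1}.
\]
This takes at most $4b^2+1\le K\sqrt{|C|}$ queries, for an absolute constant $K$. If $C$ is positive, let $I$ be the intersection of the positive queries, and report $I$ if $|I|=2$.

Let $\set{u,v}\subseteq C$ be an edge and let $w$ be any other vertex of $C$. Choose $i,j$ with $w_i\ne u_i$ and $w_j\ne v_j$. The query with $\alpha=w_i$ and $\beta=w_j$ contains $u$ and $v$ but not $w$, so $w\notin I$. Thus $I$ is contained in every edge inside $C$, and a reported pair is an edge. If $C$ contains exactly one edge, then every positive query contains it, so it equals $I$ and is reported. Hence Proposition~\ref{pro:single} holds for the new test as well.

A \emph{trial} draws one random $k$-coloring for each $k\in D$ and applies the new test to all classes of size at least two. If $m\geq1$, then by Lemma~\ref{lem:isolate} it reports an edge with probability at least $1/8$. A $k$-coloring costs at most $K\sum_{|C|\ge2}\sqrt{|C|}$ queries. This sum is at most $\sqrt{kn}$ by the Cauchy--Schwarz inequality. It is also at most the number of vertices that share their color with another vertex, whose expectation is at most $n^2/k$. Summing two geometric series, the expected cost of a trial is at most
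\[
K\sum_{k\in D,\ k\le n}\sqrt{kn}\;+\;K\sum_{k\in D,\ k>n}\frac{n^2}{k}\;\le\;4Kn+2Kn=6Kn .
\]

The cost of a trial is known before any query is asked. Discard the trial if its cost exceeds $96Kn$, which by Markov's inequality happens with probability at most $1/16$. A trial now makes at most $96Kn$ queries and reports an edge with probability at least $1/8-1/16=1/16$. Running $\lceil16\ln(1/\varepsilon)\rceil$ independent trials in parallel proves the lemma.
\end{proof}

\end{document}
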